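# Counting While Protecting Parity with High Probability: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic guarantee says which inferences a privacy definition rules out. Lin and Kifer showed that randomized response on $k$ bits is characterized by one such guarantee. An attacker who considers the bits independent, and is fairly confident about each bit in some set, never reverses their opinion about the parity of that set. Every algorithm with this guarantee is a post-processing of randomized response. For a fixed privacy parameter $p\in(1/2,3/4]$, it therefore counts the ones in the data with error $\Omega(\sqrt k)$.

We allow each attacker, fixed in advance, to be reversed with probability $\delta$. For fixed $p$, we construct an algorithm that counts with error $O(\log k\,\sqrt{\log(k/\delta)})$. We also prove that error $\Omega(\sqrt{\min\{k,\log(1/\delta)\}})$ is necessary once $\delta$ is below a constant. Thus the link between parity and randomized response, which survives when $\delta\ll2^{-k}$, already breaks when $\log(1/\delta)=o(k/\log^2k)$.

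The algorithm obtains its guarantee by publishing more than a noisy count. This is unavoidable. When $\delta\le(2p-1)^2/k^2$, an algorithm whose output distribution depends only on the count still needs error $\Omega(\sqrt k)$.

## 1 Introduction

Statistical privacy asks for data releases that are both useful and safe. A data curator who weighs one against the other needs to know what a privacy definition protects, and how much accuracy each protection costs.

Lin and Kifer [14] gave a general method for the first task. They associate with a privacy definition a convex cone of likelihood vectors, the *row cone*, and read its linear inequalities as statements about Bayesian attackers. Their central example is randomized response [16]. Its row cone has $2^k$ inequalities, each of which says that some attacker's opinion about parity is never reversed. Conversely, only post-processings of randomized response protect parity in this way.

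They point to two ways of weakening this requirement. The first is to replace the inequalities by weaker ones involving fewer bits, which leads to differential privacy. The second, which they leave as future work, is to let a guarantee fail with small probability. Does an algorithm that protects every parity with overwhelming probability still have to resemble randomized response? If not, how accurate can it be?

We answer these questions for counting. Let $p\in(1/2,3/4]$ be the probability that randomized response keeps a bit, and put $\eta=2p-1$. We prove the following.

- **An accurate algorithm.** Every parity can be protected, with failure probability $\delta$ for each attacker, at error $O(\eta^{-1}\log k\,\sqrt{\log(k/\delta)})$ (Theorem 5.2).
- **A nearly matching lower bound.** For $2^{-k}\le\delta\le\eta^4$, the error must be $\Omega(\min\{k,\eta^{-1}\sqrt{\log(1/\delta)}\})$ (Theorem 5.3). When also $\delta\le1/k$, this determines the optimal error up to a factor $O(\log k)$.
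- **A separation from additive noise.** For $\delta\le\eta^2/k^2$, algorithms that depend on the data only through the count need error $\Omega(\min\{k,\sqrt k/\eta\})$ (Theorem 5.3). For fixed $p$ and $\delta=k^{-3}$, this is $\Omega(\sqrt k)$, against our $O(\log^{3/2}k)$.
- **Small sets.** Protecting the parities of sets of at most $t$ bits, with no failures, costs error $\Theta(\min\{k,\sqrt t/\eta\})$ (Theorem 5.4).

Section 2 describes the setting and the main ideas, and Section 3 reviews earlier work. Section 4 defines the relaxed guarantee. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2 The Big Picture

### 2.1 Basic Concepts

**The Data Curator** holds a dataset $x\in\{-1,1\}^k$, with $k\ge2$, and publishes the output of an algorithm $\mathfrak M$ with countable range. We identify $\mathfrak M$ with its matrix of output probabilities and do not consider running time. The *row* of an output $\omega$ is the function $f_\omega(x)=P(\mathfrak M(x)=\omega)$.

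**The Attacker** knows $\mathfrak M$, has a prior under which the bits are independent, and updates it by Bayes' rule. The attacker's target is the parity $\chi_J(x)=\prod_{j\in J}x_j$ of a set $J$ of bits.

**The Goal** is to estimate $S(x)$, the number of bits equal to $1$. The *error* of $\mathfrak M$ is
$$\inf_{\hat S}\ \max_x\ E\,|\hat S(\mathfrak M(x))-S(x)|.$$

Throughout, $1/2<p\le3/4$, $\eta=2p-1$ and $\gamma=p/(1-p)$. Randomized response, written $\mathrm{RR}_p$, keeps each bit independently with probability $p$ and flips it otherwise.

### 2.2 Overview

#### 2.2.1 Attackers as points

Every row extends uniquely to a multilinear polynomial on $\mathbb R^k$. Every attacker corresponds to a point $z\in[-1/\eta,1/\eta]^k$, and is reversed by $\omega$ exactly when $f_\omega(z)<0$. So we need a random polynomial that is likely to be nonnegative at each fixed point of this box.

#### 2.2.2 Negative variance

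A coordinate $z_j\in[-1,1]$ acts like a random bit with mean $z_j$ and variance $1-z_j^2$. A coordinate outside this interval acts like a bit with negative variance. Evaluating the row of a noisy count at $z$ can therefore subtract variance from the noise. Once the noise is used up, the row oscillates in sign. Since the attacker has $k$ coordinates, this suggests that noise of variance about $k/\eta^2$ is needed.

#### 2.2.3 Turning negative variance into displacement

Our algorithm publishes a weak randomized response of the data, along with accurate counts of how many bits it flipped. With high probability, any point $z$ that subtracts much variance also predicts the wrong number of flips. It is then evaluated far out in the tail of the noise.

We filter the noise so that this tail stays small even after variance has been subtracted. Adding a tiny constant to all the probabilities then makes the row positive at $z$.

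## 3 Related Work

### 3.1 Semantic Guarantees

The closest work is that of Lin and Kifer [14]. The attackers we study, the exact parity guarantee, and its equivalence with randomized response are all theirs. Their viewpoint also underlies the Pufferfish framework [13]. Kairouz, Oh and Viswanath [10] later proved that randomized response is optimal among differentially private protocols in which each party holds one bit.

Our way of adding a failure probability follows probabilistic differential privacy [15], which is known to violate the post-processing axiom [12]. Kasiviswanathan and Smith [11] derived Bayesian guarantees with a failure probability from $(\epsilon,\delta)$-differential privacy. Those guarantees compare posteriors with and without one record, and do not address the sign of a parity's bias. Bun, Nelson and Stemmer [3] showed that a small $\delta$ brings no gain in accuracy to non-interactive local protocols. Our main result shows that it brings a large gain to the semantic guarantee characterizing randomized response.

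### 3.2 Algorithms and Lower Bounds for Counting

Under $\epsilon$-differential privacy, error $O(1/\epsilon)$ is achievable [8], and adding geometric noise to the count is universally optimal [9]. Local protocols need error $\Omega(\sqrt k)$ for constant $\epsilon$ [2, 4]. These two results describe the endpoints of the trade-off studied here. We know of no earlier bounds between them for parity protection.

Lin and Kifer analyzed Skellam noise and differenced negative binomial noise on integer inputs, and we use both. Skellam noise has since been applied in federated learning [1]. Our proofs also use the classical saddle-point method [6] and Le Cam's two-point method. The lower bound is in the spirit of information contraction for local privacy [7], although our algorithms need not be local.

## 4 Parity Protection with a Failure Probability

**Definition 4.1.** An *attacker* is a pair $(\mu,J)$ with $\mu\in[-1,1]^k$, $J\subseteq\{1,\dots,k\}$, and $|\mu_j|\ge\eta$ for all $j\in J$. The attacker's prior makes the bits independent with means $\mu_j$. An output of positive prior probability *reverses* the attacker if the prior and posterior means of $\chi_J$ have strictly opposite signs.

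For $1\le t\le k$, an algorithm $\mathfrak M$ is *$(t,\delta)$-protecting* if, for every attacker with $|J|\le t$ and every dataset $x$,
$$P\big(\mathfrak M(x)\text{ reverses }(\mu,J)\big)\le\delta .$$

The condition $|\mu_j|\ge\eta$ says that the attacker gives one value of bit $j$ probability at least $p$. Nothing is assumed about the means outside $J$, and the true dataset need not be likely under the prior.

**Lemma 4.2.** *Put $z_j=1/\mu_j$ for $j\in J$ and $z_j=\mu_j$ otherwise. Then $\omega$ reverses $(\mu,J)$ if and only if $f_\omega(z)<0$. Moreover, for every multilinear $f$, every set $J$ and every dataset $x$,*
$$f(x)=\sum_{s\in\{-1,1\}^J}f(s/\eta,\,x_{J^c})\prod_{j\in J}\frac{1+\eta s_jx_j}{2}.\tag{1}$$

*Proof.* See Appendix A. ∎

The row cone of $\mathrm{RR}_p$ is the set of nonnegative combinations of its rows. By (1), it consists of the $f$ that are nonnegative at the $2^k$ points $s/\eta$, or equivalently on the whole box $[-1/\eta,1/\eta]^k$. In our terminology, Lin and Kifer proved that the $(k,0)$-protecting algorithms are exactly the post-processings of $\mathrm{RR}_p$ [14, Theorems 5.5 and 5.7].

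At the other end, let $x'$ differ from $x$ only in bit $j$, and let $z$ agree with $x$ except that $z_j=-x_j/\eta$. Then $f_\omega(z)\ge0$ says that $f_\omega(x)\le\gamma f_\omega(x')$. So every $(t,\delta)$-protecting algorithm is $(\ln\gamma,\delta)$-differentially private.

## 5 Applications to Counting

### 5.1 An Accurate Algorithm

Let $0<\delta<1$, and let $\kappa\le1/16$ be a sufficiently small positive absolute constant. Set
$$n=\lceil\ln(300k^5/\delta)\rceil,\qquad \ell=\lceil\log_4(24k^3)\rceil,\qquad \xi=100k^4e^{-n},$$
$$\alpha=\kappa\eta,\qquad \theta_0=\frac{\kappa\alpha}{100\ell},\qquad w=\frac{4\sqrt n}{\theta_0}.$$

For an entire function $H$ with period $2\pi i$ and an integer $m$, the coefficient of $e^{ms}$ in $H(s)$ is
$$[H]_m=\frac1{2\pi}\int_{-\pi}^{\pi}H(h+i\theta)\,e^{-m(h+i\theta)}\,d\theta .\tag{2}$$
By Cauchy's theorem, this does not depend on the real number $h$. It is real if $H$ is real on the real axis. Define
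$$H_0(s)=e^{w^2(\cosh s-1)},\qquad \psi(s)=\Big(\frac{1-\cosh s}{2\theta_0^2}\Big)^{\ell},\qquad \Gamma(s)=1-\big(1-e^{-\psi(s)}\big)^n .$$
Then $B_0(m)=[H_0]_m$ is the symmetric Skellam distribution with variance $w^2$. The function $\Gamma$ is a low-pass filter, and $B(m)=[\Gamma H_0]_m$ is the filtered noise.

**Definition 5.1 (The algorithm $\mathfrak M^*$).** If $w>k$, output a constant. Otherwise, on input $x$:

1. Form $y$ by keeping each bit of $x$ independently with probability $1/(1+e^{-\alpha})$ and flipping it otherwise.
2. For $b=\pm1$, let $F_b$ be the number of $j$ with $y_j=b$ and $x_j=-b$.
3. For each pair of integers $m_+,m_-\in[-2k^2,2k^2]$, output $(y,m_+,m_-)$ with probability
$$\frac{B(m_+-F_+)\,B(m_--F_-)+2e^{-n}}{1+\xi}.$$
With the remaining probability, output $\perp$.

**Theorem 5.2.** *For all $k\ge2$, $p\in(1/2,3/4]$ and $\delta\in(0,1)$, the algorithm $\mathfrak M^*$ is well defined, is $(k,\delta)$-protecting, and has error*
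$$O\Big(\frac{\log k\,\sqrt{\log(k/\delta)}}{\eta}\Big).$$

*Proof.* See Appendix B. ∎

The accuracy comes from the identity $S(x)=S(y)-F_++F_-$. To see informally why parity is protected, fix $x$ and $z$ and put
$$u_j=\frac{1-x_jz_j}{2},\qquad Q=\sum_ju_j,\qquad N=\sum_ju_j^2 .$$
Seen from $z$, each noisy count has variance roughly $w^2+(Q-N)/2$. The total number of flips is mispredicted by roughly $\alpha(2N-Q)/2$. Consider three attackers.

**Attacker 1** knows almost nothing, so $z_j=0$ for nearly all $j$. Then $Q\approx k/2$ and $N\approx k/4$. The variance is large and positive, and the row behaves like an ordinary probability.

**Attacker 2** knows the bits outside $J$ and gives the true value of each bit in $J$ probability $p$. Then $Q<0$, and the variance is negative once $|J|$ is large. But the misprediction grows in proportion to the variance lost. The constant $2e^{-n}$ then dominates the row.

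**Attacker 3** mixes ignorance and confidence so as to avoid any misprediction. This forces $Q\approx2N$. The variance is then about $w^2+N/2$, which is positive again.

### 5.2 Lower Bounds

**Theorem 5.3.** *Let $\mathfrak M$ be $(t,\delta)$-protecting. Its error is at least $\frac1{150}\min\{k,\sqrt L/\eta\}$ in each of the following cases.*

1. *$\delta\le\eta^4$ and $L=\min\{t,\log_2(1/\delta)\}$.*
2. *$\delta\le\eta^2/k^2$, $L=t$, and the distribution of $\mathfrak M(x)$ depends only on $S(x)$.*
3. *$\delta\le\eta^2/k^2$, $L=t$, and on every dataset the row of the output lies in the row cone of $\mathrm{RR}_p$ with probability at least $1-\delta$.*

*Proof.* See Appendix C. ∎

Part 1 shows that Theorem 5.2 is nearly optimal.

Part 2 covers every algorithm that adds independent noise to the count, as well as shuffled randomized response [5]. It also covers the estimate computed from $\mathfrak M^*$. For fixed $p$, $\delta=k^{-3}$ and large $k$, that estimate alone is not $(k,\delta)$-protecting, although the full output is. Here the failure of the post-processing axiom makes the difference between polylogarithmic and polynomial error.

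Part 3 explains the order of quantifiers in Definition 4.1. If one small exceptional set of outputs must serve all attackers at once, the error of randomized response cannot be improved beyond a constant factor.

### 5.3 Exact Protection of Small Sets

Lin and Kifer's *differenced negative binomial mechanism* with parameters $\rho$ and $t$ adds $X-Y$ to its input. Here $X$ and $Y$ are independent, and each is a sum of $t$ independent variables with mass function $(1-\rho)\rho^m$ on $m\ge0$. Applied to the count, it turns out to be optimal at every level between differential privacy and randomized response.

**Theorem 5.4.** *The differenced negative binomial mechanism with parameters $1/\gamma$ and $t$, applied to $S(x)$, is $(t,0)$-protecting and has error at most $\sqrt t/\eta$. The optimal error of a $(t,0)$-protecting algorithm is $\Theta(\min\{k,\sqrt t/\eta\})$.*

*Proof.* See Appendix D. ∎

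For counting, a failure probability $\delta\le\min\{1/k,\eta^4\}$ therefore has the same effect, up to a factor $O(\log k)$, as giving up all parities of more than $\log_2(1/\delta)$ bits.

### 5.4 Stability of the Characterization of Randomized Response

Suppose $\mathfrak M$ is $(k,\delta)$-protecting. By a union bound, the row of its output lies in the row cone of $\mathrm{RR}_p$ with probability at least $1-2^k\delta$. The exponent in this bound cannot be improved by more than a factor of order $\log^2k$.

**Corollary 5.5.** *Fix $p\in(1/2,3/4]$ and $p'\in(1/2,1)$. Let $k\to\infty$ with $\log(1/\delta)=o(k/\log^2k)$.*

1. *On a uniformly random dataset, the row of the output of $\mathfrak M^*$ lies in the row cone of $\mathrm{RR}_{p'}$ with probability $o(1)$.*
2. *For every post-processing $\mathfrak M'$ of $\mathrm{RR}_{p'}$, there is a dataset on which $\mathfrak M^*$ and $\mathfrak M'$ have total variation distance $1-o(1)$.*

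*Proof.* See Appendix E. ∎

## 6 Conclusions

Protecting parity forces an algorithm to behave like randomized response only when the failure probability is almost exponentially small in the number of records. For a fixed privacy parameter and an inverse polynomial failure probability, it is compatible with polylogarithmic counting error. A guarantee extracted from a row cone can thus determine a privacy definition completely, while its high-probability version admits very different algorithms.

Two questions remain. We do not know whether the factor $\log k$ in Theorem 5.2 is necessary. Our construction also handles only one count, and we do not know the cost of protecting parity while answering many overlapping queries.

## A Proof of Lemma 4.2

Let $X$ be drawn from the attacker's prior. For every multilinear $f$,
$$E[\chi_J(X)f(X)]=E[\chi_J(X)]\,f(z).$$
Indeed, for a monomial $f=\chi_I$, both sides equal the product of $\mu_j$ over the symmetric difference of $I$ and $J$.

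Since $E\chi_J(X)\neq0$, an output of prior probability zero has $f_\omega(z)=0$. For any other output, the posterior mean of $\chi_J$ is its prior mean times $f_\omega(z)/E f_\omega(X)$. This proves the first claim.

For (1), take independent signs $s_j$ with means $\eta x_j$. Then $s_j/\eta$ has mean $x_j$, and the identity follows from multilinearity. ∎

## B Proof of Theorem 5.2

In this appendix, $O(\cdot)$ hides absolute constants that do not depend on $\kappa$, except in the final error bound. We write $\sigma=|\sin(\theta/2)|$ and $\lambda=\theta_0/(2\ell)$. The parameters satisfy
$$w^2\theta_0^2=16n,\qquad \lambda\kappa\alpha=50\theta_0^2,\qquad 3\xi\le\delta/k .$$

We begin with two properties of the filter.

**Lemma B.1.**

1. *Suppose $H$ is entire, has period $2\pi i$, and satisfies $|H(i\theta)|\le e^{-w^2\sigma^2/4}$ for all real $\theta$. Then $|[\Gamma H]_m|\le1$ and $|[\Gamma H]_m-[H]_m|\le e^{-n}$ for all $m$.*
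2. *For real $\theta$ and real $h$ with $|h|\le\lambda$, we have $|\Gamma(h+i\theta)|\le4^n$. If also $\sigma\ge2\theta_0$, then $|\Gamma(h+i\theta)|\le4^ne^{-12k^3}$.*

*Proof.* We have $\psi(h+i\theta)=(\zeta/\theta_0)^{2\ell}$, where
$$\zeta=\sin\frac{\theta-ih}{2}=\sin\frac\theta2\cosh\frac h2-i\cos\frac\theta2\sinh\frac h2,\qquad |\zeta|^2=\sigma^2+\sinh^2\frac h2 .$$

(1) Use (2) with $h=0$. On this line $\psi\ge0$, so $0\le\Gamma\le1$, which gives the first bound. If $\sigma\le\theta_0/2$, then $1-\Gamma\le\psi^n\le4^{-n}$. Otherwise $|H(i\theta)|\le e^{-w^2\theta_0^2/16}=e^{-n}$. In both cases $|(1-\Gamma)H|\le e^{-n}$.

(2) If $\sigma\le\theta_0/2$, then $|\zeta|\le\theta_0$, so $|\psi|\le1$. Otherwise the angle between $\zeta$ and the real axis is at most
$$\frac{\tanh(|h|/2)}{\sigma}\le\frac{\lambda}{\theta_0}=\frac1{2\ell}.$$
Then $|\arg\psi|\le1$, so $\operatorname{Re}\psi\ge\frac12(\sigma/\theta_0)^{2\ell}$.

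In both cases $|e^{-\psi}|\le e$. Hence
$$|\Gamma|=\Big|e^{-\psi}\sum_{r=0}^{n-1}(1-e^{-\psi})^r\Big|\le\frac{4^n}{3}\,|e^{-\psi}|\le4^n .$$
For $\sigma\ge2\theta_0$ we have $\operatorname{Re}\psi\ge4^\ell/2\ge12k^3$, which gives the last bound. ∎

*Proof of Theorem 5.2.* The claimed error bound is of order $w$. If $w>k$, a constant output reverses nobody and has error at most $w$. So assume $w\le k$. This implies $1/\eta\le k$.

We first check accuracy. We then evaluate a row at an attacker's point, estimate the mean and variance that appear, and finish with two cases.

**Step 1: The algorithm is well defined and accurate.**

Since $|H_0(i\theta)|=e^{-2w^2\sigma^2}$, Lemma B.1 gives $|B|\le1$ and $|B-B_0|\le e^{-n}$. So for all integers $r,r'$,
$$B_0(r)B_0(r')\ \le\ B(r)B(r')+2e^{-n}\ \le\ B_0(r)B_0(r')+4e^{-n}.\tag{3}$$
There are at most $25k^4$ pairs $(m_+,m_-)$. The probabilities in Definition 5.1 are therefore nonnegative and sum to at most $1$.

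Let $Z_+,Z_-$ be independent with distribution $B_0$. For $0\le s\le1$ we have $Ee^{\pm sZ_b}\le e^{w^2s^2}$. Taking $s=\sqrt n/w$ gives $P(|Z_b|>2w\sqrt n)\le2e^{-n}$. Also $k+2w\sqrt n\le k+w^2\le2k^2$, so $F_b+Z_b$ is in the allowed range when $|Z_b|\le2w\sqrt n$.

By (3), we can couple the algorithm with $Z_\pm$ so that, with probability at least $(1-4e^{-n})/(1+\xi)\ge1-2\xi$, the output is not $\perp$ and
$$m_b=F_b+Z_b,\qquad |Z_b|\le2w\sqrt n\qquad(b=\pm1).\tag{4}$$

Estimate the count by $S(y)-m_++m_-$, clipped to $[0,k]$, and by $0$ on $\perp$. The error is at most $E|Z_+-Z_-|+2\xi k\le\sqrt2\,w+1$.

**Step 2: Evaluate the row.**

Fix the true dataset $x$ and a point $z\in[-1/\eta,1/\eta]^k$. By Lemma 4.2, it suffices to show that $f_\omega(z)\ge0$ with probability at least $1-\delta$ over $\omega=\mathfrak M^*(x)$.

Put $u_j=(1-x_jz_j)/2$, so $|u_j|\le1/\eta$. The multilinear extension of a product function $x'\mapsto\prod_j\phi_j(x'_j)$ takes at $z$ the value
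$$\prod_j\big((1-u_j)\phi_j(x_j)+u_j\phi_j(-x_j)\big).$$

Fix $\omega=(y,m_+,m_-)$ and let $I_{a,b}=\{j:x_j=a,\ y_j=b\}$. Write $F_b(x')$ for the flip count of a dataset $x'$ against this $y$, and keep $F_b=F_b(x)$. The extension of $x'\mapsto e^{sF_b(x')}$ takes at $z$ the value
$$\Psi_b(s)=e^{sF_b}\prod_{j\in I_{b,b}}\big(1+u_j(e^s-1)\big)\prod_{j\in I_{-b,b}}\big(1+u_j(e^{-s}-1)\big).$$
For complex $|s|\le\eta/4$ we have $|u_j(e^s-1)|\le1/2$. In particular $\Psi_b(-\alpha)>0$. Define
$$H_b(s)=H_0(s)\frac{\Psi_b(s-\alpha)}{\Psi_b(-\alpha)},\qquad A_b=[\Gamma H_b]_{m_b}.$$

The probability of $y$ given $x'$ is a positive constant times $e^{-\alpha F_+(x')}e^{-\alpha F_-(x')}$. Also $B(m-F)=[\Gamma H_0e^{sF}]_m$ for every integer $F$. The functions $F_+(x')$ and $F_-(x')$ depend on disjoint sets of bits, so extensions of their functions multiply. It follows that
$$f_\omega(z)=C\,\Psi_+(-\alpha)\,\Psi_-(-\alpha)\,\big(A_+A_-+2e^{-n}\big)\tag{5}$$
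for some $C>0$. We will show that $A_+A_-\ge-e^{-n}$ with probability at least $1-\delta$.

**Step 3: Restrict to typical outputs.**

Let $Q_a$ and $N_a$ be the sums of $u_j$ and of $u_j^2$ over $\{j:x_j=a\}$. Let $Q_{a,b}$ and $N_{a,b}$ be the same sums over $I_{a,b}$. Put
$$Q=Q_++Q_-,\qquad N=N_++N_-,\qquad T=w^2+|Q_+|+|Q_-|+N .$$
The number $T$ is not random, and $w^2\le T\le3k^3$.

Each $j$ with $x_j=a$ falls in $I_{a,b}$ independently with probability
$$\pi_{a,b}=\frac{1+ab\tanh(\alpha/2)}{2}=\frac12+\frac{ab\,\alpha}{4}+O(\alpha^3).$$
By Hoeffding's inequality, except with probability $16e^{-2n}\le\xi$, each $Q_{a,b}$ is within $\sqrt{nN}$ of its mean and each $N_{a,b}$ is within $\sqrt{nN}/\eta$ of its mean.

Both $\sqrt{nN}$ and $2w\sqrt n$ are at most $2T\sqrt n/w=T\theta_0/2\le\kappa\alpha T$. Together with (4), this shows that with probability at least $1-3\xi\ge1-\delta$, the output is not $\perp$ and, for all $a,b$,
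$$|Q_{a,b}-\pi_{a,b}Q_a|\le\kappa\alpha T,\qquad |N_{a,b}-\pi_{a,b}N_a|\le\kappa T,\qquad |m_b-F_b|\le\kappa\alpha T.\tag{6}$$
From now on we assume (6). The rest of the argument is deterministic.

**Step 4: Estimate the mean and variance.**

On the disc $|s|\le\eta/4$, define
$$g_j(s)=\log\big(1+u_j(e^s-1)\big),\qquad G_{a,b}=\sum_{j\in I_{a,b}}g_j .$$
Then $G_{a,b}'(0)=Q_{a,b}$ and $G_{a,b}''(0)=Q_{a,b}-N_{a,b}$.

On this disc, $|g_j(s)-u_j(e^s-1)|\le u_j^2\eta^2/4$. Cauchy's estimate therefore gives, for $|s|\le\eta/8$,
$$|G_{a,b}'''(s)|\le2|Q_{a,b}|+O(N_{a,b}/\eta)=O(T/\eta).$$
Since $\alpha=\kappa\eta$, this bound and (6) give
$$G_{a,b}''(s)=\tfrac12(Q_a-N_a)+O(\kappa T)\qquad\text{for complex }|s|\le2\alpha.\tag{7}$$

On $|s|\le\alpha$, let $K_b=\log H_b$ with $K_b(0)=0$. Up to an additive constant,
$$K_b(s)=w^2\cosh s+sF_b+G_{b,b}(s-\alpha)+G_{-b,b}(\alpha-s).$$
By (7),
$$K_b''(s)=w^2+\tfrac12(Q-N)+O(\kappa T)\qquad\text{for complex }|s|\le\alpha.\tag{8}$$
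In particular $|K_b''|\le2T$ on this disc.

Define the *displacement* $d_b=K_b'(0)-m_b$. By (6) and (7),
$$\begin{aligned}
d_b&=F_b-m_b+G_{b,b}'(-\alpha)-G_{-b,b}'(\alpha)\\
&=Q_{b,b}-Q_{-b,b}-\tfrac\alpha2(Q-N)+O(\kappa\alpha T)\\
&=\tfrac12(Q_b-Q_{-b})+\tfrac\alpha4(2N-Q)+O(\kappa\alpha T).
\end{aligned}\tag{9}$$

We also need a bound along whole vertical lines. For real $|h|\le\alpha$ and all real $\theta$,
$$|H_b(h+i\theta)|\le H_b(h)\exp\big(-2K_b''(h)\,\sigma^2\big).\tag{10}$$
To prove it, consider a factor $1+u_j(e^{r\pm i\theta}-1)$ with real $|r|\le2\alpha$. Divided by its value at $\theta=0$, it equals $1-q+qe^{\pm i\theta}$, where $q=g_j'(r)$ and $q(1-q)=g_j''(r)$. Its squared modulus is
$$1-4q(1-q)\sigma^2\le\exp\big(-4g_j''(r)\sigma^2\big),$$
whatever the sign of $g_j''(r)$. The factors $H_0(s)$ and $e^{sF_b}$ satisfy the corresponding bound with equality. Multiplying these bounds gives (10).

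**Step 5: The case where $|d_+|$ and $|d_-|$ are both at most $\kappa\alpha T$.**

Add and subtract the two equations (9). This gives $2N-Q=O(\kappa T)$ and $Q_+-Q_-=O(\kappa T)$. Hence $Q_\pm=N+O(\kappa T)$ and $T=w^2+3N+O(\kappa T)$. By (8), for real $|h|\le\alpha$ and small enough $\kappa$,
$$K_b''(h)=w^2+\tfrac12N+O(\kappa T)\ge T/6-O(\kappa T)\ge T/8 .$$
So there is a real $h$ with $K_b'(h)=m_b$ and $|h|\le8\kappa\alpha\le\alpha/2$.

Use (2) at this $h$. Then $[H_b]_{m_b}$ is a positive multiple of $\int_{-\pi}^\pi\varphi(\theta)\,d\theta$, where
$$\varphi(\theta)=\frac{H_b(h+i\theta)\,e^{-im_b\theta}}{H_b(h)}.$$
Put $v=K_b''(h)\ge T/8$. By (10), $|\varphi(\theta)|\le e^{-2v\theta^2/\pi^2}$ on $[-\pi,\pi]$. By (8) and Taylor's formula,
$$\varphi(\theta)=\exp\big(-(1+O(\kappa))\,v\theta^2/2\big)\qquad\text{for }|\theta|\le\alpha/2 .$$

Choose an absolute constant $r_0\ge1$ with $\int_{|r|>r_0}e^{-2r^2/\pi^2}dr\le1/2$. We have $\alpha\sqrt v\ge\alpha w/3\ge100/\kappa$, so $r_0/\sqrt v\le\alpha/2$ for small $\kappa$. Substituting $\theta=r/\sqrt v$ gives
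$$\sqrt v\int_{-\pi}^{\pi}\varphi(\theta)\,d\theta\ \ge\ \int_{-r_0}^{r_0}e^{-r^2/2}\,dr-O(\kappa)-\frac12\ >\ 0 .$$
Thus $[H_b]_{m_b}>0$.

Since $K_b''(0)\ge w^2/8$, inequality (10) at $h=0$ shows that Lemma B.1(1) applies to $H_b$. Therefore $-e^{-n}\le A_b\le1$ for both $b$, and $A_+A_-\ge-e^{-n}$.

**Step 6: The case where $|d_+|$ or $|d_-|$ exceeds $\kappa\alpha T$.**

For each $b$, use (2) with $h=-\lambda\,\mathrm{sign}(d_b)$. Since $|K_b''|\le2T$,
$$K_b(h)-m_bh\le-\lambda|d_b|+T\lambda^2 .$$
By (10),
$$|A_b|\le e^{-\lambda|d_b|+T\lambda^2}\,\max_\theta\,|\Gamma(h+i\theta)|\,e^{4T\sigma^2}.$$
Apply Lemma B.1(2). Where $\sigma\le2\theta_0$, the quantity being maximized is at most $4^ne^{16T\theta_0^2}$. Elsewhere it is at most $4^ne^{4T-12k^3}\le4^n$. Hence
$$|A_b|\le4^n\exp\big(-\lambda|d_b|+17T\theta_0^2\big).$$
Multiply the two bounds, and use $\lambda\kappa\alpha=50\theta_0^2$ and $T\theta_0^2\ge16n$:
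$$|A_+A_-|\le16^n\exp\big(-50T\theta_0^2+34T\theta_0^2\big)\le16^ne^{-256n}\le e^{-n}.$$

In both cases (5) gives $f_\omega(z)>0$. This completes the proof. ∎

## C Proof of Theorem 5.3

A *subcube* is the set of datasets that agree with some $x$ outside a set $J$. Its dimension is $|J|$. Call an output *bad* for this subcube if $f_\omega(s/\eta,x_{J^c})<0$ for some $s\in\{-1,1\}^J$, and *good* otherwise.

**Lemma C.1.** *Let $1\le\tau\le\lceil k/2\rceil$ be an integer, and let $\beta\le\eta^2/\tau$. Suppose that for every subcube of dimension $\tau$, and every dataset in it, the output is bad with probability at most $\beta$. Then the error is at least $\frac1{48}\min\{k,\sqrt\tau/\eta\}$.*

*Proof.* **Step 1: Work on one subcube.** Fix $x$ and a set $J$ of size $\tau$. Write $x^j$ for $x$ with bit $j$ flipped, and $x^{jj'}$ for $x$ with two bits flipped. For distinct $j,j'\in J$, put
$$D_j(\omega)=f_\omega(x^j)-f_\omega(x),$$
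$$D_{jj'}(\omega)=f_\omega(x^{jj'})-f_\omega(x^j)-f_\omega(x^{j'})+f_\omega(x).$$

If $\omega$ is good and $f_\omega(x)=0$, then (1) shows that $f_\omega$ vanishes on the subcube. We ignore such outputs. For any other good $\omega$, the terms of (1), divided by $f_\omega(x)$, form a probability distribution on $s$. Define
$$R_j(s)=\frac{1-\eta s_jx_j}{1+\eta s_jx_j}-1,\qquad\text{so that }|R_j|\le4\eta .$$
By (1), $D_j=f_\omega(x)E[R_j]$ and $D_{jj'}=f_\omega(x)E[R_jR_{j'}]$. Since $(E\sum_jR_j)^2\le E(\sum_jR_j)^2$,
$$\frac{\big(\sum_jD_j(\omega)\big)^2}{f_\omega(x)}\le16\eta^2\tau f_\omega(x)+\sum_{j\ne j'}D_{jj'}(\omega).$$

The sum of $D_{jj'}$ over all outputs is $0$, and its sum over bad outputs is at least $-2\beta$. So the left side, summed over good outputs, is at most $16\eta^2\tau+2\beta\tau^2\le18\eta^2\tau$. Apply Cauchy–Schwarz to the good outputs and the triangle inequality to the bad ones:
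$$\sum_\omega\Big|\frac1\tau\sum_{j\in J}D_j(\omega)\Big|\le\frac{\sqrt{18}\,\eta}{\sqrt\tau}+2\beta\le\frac{6\eta}{\sqrt\tau}.\tag{11}$$

Equation (1) also gives $|D_j(\omega)|\le\eta\,(f_\omega(x)+f_\omega(x^j))$ for good $\omega$. So the left side of (11) is also at most $2\eta+2\beta\le3/2$.

**Step 2: Compare consecutive counts.** Let $P_r$ be the output distribution on a uniformly random dataset with count $r$. For $r\le k/2$, choose $x$ uniformly with count $r$, and let $J$ be a uniformly random set of $\tau$ positions where $x$ equals $-1$. Flipping a random position of $J$ gives a uniform dataset with count $r+1$. By Step 1, the total variation distance between $P_r$ and $P_{r+1}$ is at most $\min\{3\eta/\sqrt\tau,\ 3/4\}$.

**Step 3: Apply the two-point method.** If $P_0$ and $P_\Delta$ are at distance $d$, then every estimator satisfies
$$E_{P_0}|\hat S|+E_{P_\Delta}|\hat S-\Delta|\ge\Delta(1-d).$$
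So the error is at least $\Delta(1-d)/2$.

If $\sqrt\tau\ge6\eta$, take $\Delta=\min\{\lceil k/2\rceil,\lfloor\sqrt\tau/(6\eta)\rfloor\}$. Then $d\le1/2$, and the error is at least $\Delta/4\ge\frac1{48}\min\{k,\sqrt\tau/\eta\}$. Otherwise take $\Delta=1$. Then $d\le3/4$, and the error is at least $1/8\ge\sqrt\tau/(48\eta)$. ∎

*Proof of Theorem 5.3.* By Lemma 4.2, the point $(s/\eta,x_{J^c})$ corresponds to the attacker with target $J$ and means $(\eta s,x_{J^c})$.

(1) Take $\tau=\min\{\lceil t/2\rceil,\lfloor\frac14\log_2(1/\delta)\rfloor\}$, where $\log_2(1/0)=\infty$. Since $\delta\le1/16$, we have $\tau\ge1$ and $\tau\ge L/8$. A union bound over $s$ allows $\beta=2^\tau\delta$, and $\tau\beta\le4^\tau\delta\le\sqrt\delta\le\eta^2$.

(2) Take $\tau=\lceil t/2\rceil$. Each $f_\omega$ is a symmetric polynomial, so $f_\omega(s/\eta,x_{J^c})$ depends on $s$ only through its number of ones. We may take $\beta=(\tau+1)\delta$, and $\tau\beta\le k^2\delta\le\eta^2$.

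(3) Take $\tau=\lceil t/2\rceil$. A row in the row cone is good for every subcube, so we may take $\beta=\delta$.

In each case Lemma C.1 applies, and $48\sqrt8<150$. ∎

**Remark.** Part 1 also holds if the failure probability is bounded only for data drawn from the attacker's own prior, provided $\delta\le\eta^8$ and the constant is reduced. The priors used above give each point of the subcube probability at least $4^{-\tau}$. So one can take $\beta=8^\tau\delta$ and replace $\frac14$ by $\frac18$ in the choice of $\tau$.

## D Proof of Theorem 5.4

Put $\rho=1/\gamma$. For $|\zeta|=1$ and every $z$,
$$\sum_{\omega\in\mathbb Z}f_\omega(z)\,\zeta^\omega=\frac{(1-\rho)^{2t}}{(1-\rho\zeta)^t(1-\rho/\zeta)^t}\prod_{j=1}^k\Big(\frac{1-z_j}2+\frac{1+z_j}2\,\zeta\Big),$$
because both sides are multilinear in $z$ and agree on datasets.

By Lemma 4.2 and multilinearity, it suffices to show that all coefficients are nonnegative when at most $t$ coordinates of $z$ equal $\pm1/\eta$ and the others equal $\pm1$.

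A coordinate $\pm1$ contributes the factor $\zeta$ or $1$. A coordinate $1/\eta$ contributes a positive multiple of $\zeta(1-\rho/\zeta)$, and a coordinate $-1/\eta$ contributes a positive multiple of $1-\rho\zeta$. Each factor of the last two kinds cancels one factor of the denominator, and there are at most $t$ of them. What remains is a product of series with nonnegative coefficients.

The noise has mean $0$ and variance $2t\rho/(1-\rho)^2=t(1-\eta^2)/(2\eta^2)$, so the error is at most $\sqrt t/\eta$. A constant output has error at most $k$. The matching lower bound is Theorem 5.3(1) with $\delta=0$. ∎

## E Proof of Corollary 5.5

By Theorem 5.2, $\mathfrak M^*$ has an estimator $\hat S$ with error $e_k=o(\sqrt k)$. Choose $\Delta=o(\sqrt k)$ with $e_k+1=o(\Delta)$, and say that $\hat S$ *succeeds* if it is within $\Delta$ of the count. By Markov's inequality, it succeeds with probability $1-o(1)$ on every dataset.

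Now draw the dataset uniformly. Suppose an output has a nonzero row in the row cone of $\mathrm{RR}_{p'}$. The posterior given that output is a mixture of product distributions, in each of which every bit equals $1$ with probability $p'$ or $1-p'$. In each component, at least half the bits share one of these probabilities. The largest atom of their binomial sum is $O(1/\sqrt k)$, so the same bound holds for the count. Given such an output, any estimator therefore succeeds with probability $O(\Delta/\sqrt k)=o(1)$.

For $\mathfrak M^*$, the probability that the row lies in the cone is at most the probability that $\hat S$ fails, plus the probability that it succeeds with such a row. Both are $o(1)$, which proves part 1.

Every row of $\mathfrak M'$ lies in the cone. So $\hat S$, extended arbitrarily to the outputs of $\mathfrak M'$, succeeds with probability $o(1)$ on average, and hence on some dataset. On that dataset, the set of successful outputs has probability $1-o(1)$ under $\mathfrak M^*$ and $o(1)$ under $\mathfrak M'$. This proves part 2. ∎
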